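# Scoring CoVaR Forecasts under Asymptotic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional value-at-risk (CoVaR) has in general no strictly consistent scoring function, even when it is reported together with value-at-risk. We determine how far a Ledford–Tawn model for the joint tail removes this obstacle to forecast comparison. Suppose first that the model and Pareto margins hold exactly above known thresholds. Under a monotonicity condition and for sufficiently extreme levels, CoVaR is then a function of eight numbers that have a strictly consistent score. The tail indices and the dependence function are unknown, and the latter need not be parametric. Suppose next that the model holds up to a remainder $\varepsilon$, for smooth non-degenerate tails whose scales are known up to constant factors. We ask for a score of size at most $M$, with a continuous optimal report, whose expected excess bounds the squared logarithmic error in CoVaR up to $\delta^2$. For small risk levels, large $M$ and $\delta\le\varepsilon/M$, the least number of quantities to be reported is of exact order
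$$1+\log\frac{\log(1/\delta)}{\log(M/\varepsilon)}.$$

## 1 Introduction

A supervisor who monitors systemic risk has to choose among competing models. The usual way to do so is to score their forecasts against realized losses. This makes sense only if the score rewards a correct forecast.

Let $X$ and $Y$ be the losses of an institution and of the system, with continuous distribution functions $F_1$ and $F_2$. Write $\operatorname{VaR}_X(p)$ for the $(1-p)$-quantile of $X$. CoVaR was introduced by Adrian and Brunnermeier (2016). We use the version of Girardi and Ergün (2013), the smallest solution of
$$\mathbb P\big(Y\ge \operatorname{CoVaR}_{Y|X}(p)\mid X\ge \operatorname{VaR}_X(p)\big)=p .$$

Nolde et al. (2022) estimate CoVaR under asymptotic dependence. Wang et al. (2026) and Zhong (2026) treat asymptotic independence. They work with the condition of Ledford and Tawn (1997),
$$\lim_{p\to0}p^{-1/\eta}Q(px,py)=c(x,y),\tag{1}$$
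where $Q$ is the distribution function of $(1-F_1(X),1-F_2(Y))$ and $c$ is homogeneous of order $1/\eta$. Asymptotic independence corresponds to $\eta<1$.

Wang et al. (2026) go on to rank two models for $c$. They average a quantile score over the days on which $X$ exceeds a common empirical threshold. Unless this threshold is the true VaR, that score generally favours a value other than CoVaR; see Section 3. The difficulty is a basic one. Fissler and Hoga (2024) show that, on rich classes of distributions, neither CoVaR nor the pair (VaR, CoVaR) has a strictly consistent real-valued score. They propose a pair of scores in lexicographic order, in which the CoVaR component decides only when the VaR components tie.

For expected shortfall, one auxiliary forecast solves the corresponding problem (Fissler and Ziegel, 2016). Fissler et al. (2024) extend this to other univariate tail risk measures and note that their construction does not cover CoVaR. The number of forecasts that a functional requires is its elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021), which Jia (2026) has recently determined for central moments. Brehmer and Strokorb (2019) show that purely asymptotic tail properties cannot be scored on convex classes. These works do not say whether a joint tail model makes CoVaR scorable, or what an error in that model costs.

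We answer both questions.

* If (1) and Pareto margins are exact above known thresholds, eight reported numbers suffice for a strictly consistent score (Theorem 1, under Assumption 1). No parametric form of $c$ is needed.
* If the model has a remainder $\varepsilon$, we find the order of the number of forecasts needed to score CoVaR to relative accuracy $\delta$ (Theorem 2). This result concerns smooth tails with roughly known scales, scores of bounded size and continuous optimal reports.

In the setting of the second result, a remainder that is a power of $p$ allows any polynomial accuracy in $p$ with a bounded number of forecasts. With no tail model, the number is of order $\log\log(1/\delta)$. By comparison, interpolating the joint survival function from a fixed grid uses a power of $1/\delta$ numbers.

Several of our tools are classical. Theorem 1 uses the Bregman scores of Savage (1971) and the fact that smooth functions are differences of convex functions (Hartman, 1959). As in Fissler and Ziegel (2016), one part of the score is weighted by another reported quantity. The upper bound in Theorem 2 scores hierarchical interpolation residuals (see Bungartz and Griebel, 2004). The lower bound ends with the Borsuk–Ulam theorem, as do the bounds on nonlinear widths of DeVore et al. (1989).

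Section 2 states the results, Section 3 applies them to backtesting, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Probabilistic framework

Fix the level $p$, thresholds $u_1,u_2>0$ and a constant $\alpha\in(0,1)$. Put $p_2=p^{2-\alpha}$ and define
$$\mathbf A_1(x)=\frac{\mathbf 1\{X>u_1e^x\}}{p},\qquad \mathbf A_2(y)=\frac{\mathbf 1\{Y>u_2e^y\}}{p_2},\qquad \mathbf B(x,y)=\frac{\mathbf 1\{X>u_1e^x,\ Y>u_2e^y\}}{p^2}.$$
Their expectations under the law $F$ of $(X,Y)$ are denoted by $A_1$, $A_2$ and $B$. Write
$$\operatorname{VaR}_X(p)=u_1e^{x^*},\qquad \operatorname{CoVaR}_{Y|X}(p)=u_2e^{y^*},\qquad z^*=(x^*,y^*).$$
Then $A_1(x^*)=B(z^*)=1$. The adjustment factor of Nolde et al. (2022) is $\eta_p=\mathbb P(Y\ge\operatorname{CoVaR}_{Y|X}(p))/p$.

Where the margins are Pareto and $Q$ coincides with $c$, we have
$$A_i(x)=a_ie^{-x/\gamma_i}\quad(i=1,2),\qquad B(x+\gamma_1t,\,y+\gamma_2t)=e^{-t/\eta}B(x,y).\tag{2}$$

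A *scheme of dimension $d$* on a class $\mathcal F$ consists of a report set $\mathcal A\subset\mathbb R^d$, a real-valued score $S(a)=S(a;X,Y)$, and a map $\psi:\mathcal A\to(0,\infty)$ that turns a report into a CoVaR forecast. We impose two requirements.

* For each $F\in\mathcal F$, the mean $\bar S(a,F)=\mathbb E_FS(a)$ is finite and has a unique minimizer $\Gamma(F)$.
* If all mixtures of finitely many given laws lie in $\mathcal F$, then $\Gamma$ is continuous in the mixture weights.

Some condition of the second kind is necessary, since one real number can encode a whole distribution (Frongillo and Kash, 2021).

### 2.2 The score

Define a statistic $\mathbf m\in\mathbb R^7$, with mean $m_F$, by
$$\mathbf m_1=\mathbf A_1(1),\quad \mathbf m_2=\mathbf A_1(0)-\mathbf A_1(1),\quad \mathbf m_3=\mathbf A_2(1),\quad \mathbf m_4=\mathbf A_2(0)-\mathbf A_2(1),\quad \mathbf m_5=\iint_{[0,1]^2}\mathbf B,$$
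$$\mathbf m_6=\int_0^1\{\mathbf B(0,y)-\mathbf B(1,y)\}\,dy,\qquad \mathbf m_7=\int_0^1\{\mathbf B(x,0)-\mathbf B(x,1)\}\,dx.\tag{3}$$
On $O=(0,\infty)^5\times\mathbb R^2$ define the smooth functions
$$g_1(m)=\frac1{\log(1+m_2/m_1)},\qquad g_2(m)=\frac1{\log(1+m_4/m_3)},\qquad \tau(m)=\log(m_1+m_2),$$
$$\ell(m)=\exp\Big\{\tau(m)\,\frac{g_1(m)m_6+g_2(m)m_7}{m_5}\Big\}.$$

Choose a smooth function $\Phi$ on $O$ such that $\Phi$ and $\Phi-\ell$ are strictly convex. One choice is $\Phi=\chi\circ n$, where $n(m)=|m|^2+\sum_{i\le5}1/m_i$ and $\chi$ is smooth and convex with
$$\chi'(s)\ge1+\max_{n(m)\le s}\|\nabla^2\ell(m)\|.$$
This works because $n$ has compact sublevel sets in $O$ and $\nabla^2n\succeq2I$.

For a report $(m,w)\in O\times[0,\infty)$, set
$$\begin{aligned}S(m,w)={}&-\Phi(m)-\nabla\Phi(m)\cdot(\mathbf m-m)\\&+(1-e^{-w})\{\ell(m)+\nabla\ell(m)\cdot(\mathbf m-m)\}-\int_0^we^{-y}\,\mathbf B(0,y)\,dy,\end{aligned}\tag{4}$$
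and $\psi(m,w)=u_2\exp\{w+g_2(m)\tau(m)\}$.

The idea is as follows. CoVaR is a quantile above an unknown threshold. Homogeneity turns it into a quantile above the known threshold $u_1$, at the unknown level $\ell(m_F)$. An error in the level can be cancelled to first order without knowing $F$, and this is the role of $\nabla\ell$ in (4). The function $\Phi$ absorbs the second order.

### 2.3 Strict consistency

**Assumption 1.**

1. The relations (2) hold for all $x,y,t\ge0$, for some $a_1,a_2,\gamma_1,\gamma_2>0$ and $\eta\in(0,1]$.
2. The function $B(0,\cdot)$ is strictly decreasing on $[0,\infty)$.
3. We have $p<\mathbb P(X>u_1)$ and $\eta_p<\mathbb P(Y>u_2)/\mathbb P(X>u_1)$.

If the two thresholds have the same exceedance probability, the last inequality reads $\eta_p<1$. This says that CoVaR exceeds the unconditional VaR of $Y$.

**Theorem 1.** *On the class of all laws satisfying Assumption 1, the score (4) defines a scheme of dimension eight, and*
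$$\psi(\Gamma(F))=\operatorname{CoVaR}_{Y|X}(p)\quad\text{for every }F\text{ in the class}.$$

The score does not depend on $\gamma_1$, $\gamma_2$, $\eta$ or $c$. It also covers $\eta=1$, so no preliminary test of asymptotic independence is needed.

### 2.4 Optimal dimension

We now allow a remainder in (2). Fix constants
$$0<\gamma_-\le\gamma_+,\qquad L=3+\gamma_+/\gamma_-,\qquad K\ge2\max(\gamma_+,\gamma_+^{-2})\,e^{2L/\gamma_+}.$$

**Assumption 2.** We have $|x^*|\le1$ and $|y^*|\le1$. On $[-L,L]$, the function $A_1$ is $C^1$ with $1/K\le-A_1'\le K$. On $[-L,L]^2$, the function $B$ is $C^2$, its partial derivatives of orders $0$, $1$ and $2$ are bounded by $K$, and $-\partial_yB\ge1/K$.

**Assumption 3.** On the same sets, $A_1$, $A_2$ and $B$ differ by at most $\varepsilon$ from continuous functions $A_1^\circ$, $A_2^\circ$ and $B^\circ$. These satisfy (2) for all real $x,y,t$, for some $a_i\in[1/K,K]$, $\gamma_i\in[\gamma_-,\gamma_+]$ and $\eta\in[1/2,1]$.

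Let $\mathcal F_\varepsilon$ be the class of laws satisfying both assumptions. In this subsection $u_1$, $u_2$ and $p_2$ are thus rough values of VaR, CoVaR and $p\eta_p$, correct up to constant factors.

To interpret $\varepsilon$, suppose that the margins are Pareto and that the error in (1) is $O(q_1(p))$ on bounded sets. The error in $B$ is then $O(q_1(p)/p^{2-1/\eta})$. This is the quantity that Wang et al. (2026, Assumption 4) require to vanish.

The *size* of a scheme is $\sup_{a,F}\mathbb E_F|S(a)|$. A scheme has *accuracy* $\delta$ if
$$\log^2\frac{\psi(a)}{\operatorname{CoVaR}_{Y|X}(p)}\le\bar S(a,F)-\bar S(\Gamma(F),F)+\delta^2\qquad\text{for all }a\text{ and }F.\tag{5}$$
This is a calibration inequality in the sense of Steinwart (2007). It says that a forecaster cannot hide an error in CoVaR by choosing the other components well. Under Assumption 2, a multiple of the quantile score for $\log X$ satisfies the analogue of (5) for VaR with $\delta=0$. A bound on the size is needed because (5) becomes easier when the score is multiplied by a large number.

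Let $d^*(\varepsilon,\delta,M)$ be the least $d\ge1$ for which $\mathcal F_\varepsilon$ has a scheme of dimension $d$, size at most $M$ and accuracy $\delta$.

**Theorem 2.** *There are $p_0>0$ and $M_0>1$, depending only on $\alpha,\gamma_-,\gamma_+$ and $K$, such that the following holds for all $p\le p_0$, $M\ge M_0$ and $0<\varepsilon\le1$.*

*(i) For every integer $J\ge0$, there is a scheme on $\mathcal F_\varepsilon$ of dimension at most $14+5J$, size at most $M$ and accuracy $(\varepsilon/M)^{(5/4)^J/6}$.*

*(ii) If a scheme on $\mathcal F_\varepsilon$ has dimension $d$, size at most $M$ and accuracy $\delta$, then $\delta>(\varepsilon/M)^{11\cdot23^d}$.*

*Consequently, for $0<\delta\le\varepsilon/M$,*
$$0.3\log R-1\le d^*(\varepsilon,\delta,M)\le23\log R+60,\qquad R=\frac{\log(1/\delta)}{\log(M/\varepsilon)}.\tag{6}$$

Thus the number of digits of CoVaR that can be scored grows geometrically with the number of forecasts, and no faster. We have not optimized the numerical constants.

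The laws used to prove (ii) are all asymptotically independent. They share the same $\eta$, the same function $c$, the same tail indices and the same distribution of $Y$. Knowing all of these therefore does not change the order in (6).

### 2.5 Extensions

The following variants are verified in the course of the proofs.

**No tail model.** For $\varepsilon=1$, Theorem 2 remains true if Assumption 3 is dropped. For fixed $M\ge M_0$, the optimal dimension under Assumption 2 alone is therefore of order $\log\log(1/\delta)$.

**Identifiable reports.** Part (ii) remains true if continuity of $\Gamma$ is replaced by identifiability. This means that there is an integrable $\mathbb R^d$-valued function $V$ such that $\mathbb E_FV(a;X,Y)=0$ exactly when $a=\Gamma(F)$.

**More smoothness.** Suppose that Assumption 2 also bounds the derivatives of $A_1$ and $B$ up to a fixed order $r\ge2$, with $K$ large enough. Then (ii) holds with exponent $(3r+5)(6r+11)^d$, and with $M_0$ depending also on $r$. Finitely many additional derivatives do not change the order of $d^*$.

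## 3 Application

**Scoring on a subsample.** Take the copula of Cuadras and Augé (1981),
$$Q_0(s,t)=\min(s,t)\max(s,t)^\alpha,\tag{7}$$
with Pareto margins of index $\gamma$. Here (1) is exact, with $c=Q_0$ and $\eta=1/(1+\alpha)$. Suppose that a quantile score is applied on the days when $X$ exceeds a threshold of exceedance probability $\pi$, where $p\le\pi^\alpha$. The best forecast $v$ solves $Q_0(\pi,\mathbb P(Y>v))=\pi p$. Hence $\mathbb P(Y>v)=p\pi^{1-\alpha}$, and
$$\frac{v}{\operatorname{CoVaR}_{Y|X}(p)}=\Big(\frac p\pi\Big)^{\gamma(2-1/\eta)}.$$
This error does not vanish as $p\to0$ with $\pi/p$ fixed. For $\gamma=1/3$, $\eta=2/3$ and $\pi=4p$, the score rewards a forecast that is about 21% too low. The score (4), with both thresholds at exceedance probability $\pi>p$, rewards the true value.

**Polynomial and logarithmic remainders.** In Model 1 of Wang et al. (2026),
$$\mathbb P(X>x,Y>y)=\tfrac12(xy)^{-1/\theta_1}+\tfrac12\max(x,y)^{-1/\theta_2},\qquad x,y\ge1,$$
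with $\eta=\theta_2/\theta_1\in(1/2,1)$. Take $u_1=(2p)^{-\theta_1}$, $u_2=(2p^2)^{-\theta_2}$ and $p_2=p^{2\eta}$. Substitution shows that Assumptions 2 and 3 hold for small $p$ and suitable constants, with $\varepsilon=O(p^\rho)$ and $\rho=\min(1/\eta-1,\,2\eta-1)$.

For fixed $M$, a remainder $\varepsilon=p^\rho$ and $k>\rho$, accuracy $p^k$ takes order $1+\log(k/\rho)$ forecasts as $p\to0$, by (6). If instead $\varepsilon=1/\log(1/p)$, the same accuracy takes order $\log\log(1/p)$ forecasts.

**Dynamic forecasts.** Suppose that the conditional law $F_t$ of $(X_t,Y_t)$ lies in $\mathcal F_\varepsilon$ for predictable thresholds. Applying (5) conditionally shows that any predictable reports $a_t$ satisfy
$$\frac1n\sum_{t=1}^n\mathbb E\log^2\frac{\psi_t(a_t)}{\operatorname{CoVaR}_t}\le\frac1n\sum_{t=1}^n\mathbb E\{S_t(a_t)-S_t(\Gamma(F_t))\}+\delta^2 .$$
A forecaster whose expected score is close to the best possible has accurate CoVaR forecasts. As with expected shortfall, the ranking of two imperfect forecasters also reflects their auxiliary components.

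## 4 Proofs

Constants $C,C_0,C_1,C_2$ depend only on $\alpha,\gamma_\pm$ and $K$, and $C$ may change from line to line. The constant $M_0$ is chosen last. We write $D_f(m',m)=f(m')-f(m)-\nabla f(m)\cdot(m'-m)$.

### 4.1 Exact tails

**Lemma 1.** *Let $A_1^\circ,A_2^\circ,B^\circ$ be continuous and satisfy (2) for $x,y,t\ge0$. Let $m^\circ$ be computed from them as in (3), and suppose that $m_5^\circ>0$. Then $g_i(m^\circ)=\gamma_i$, $\tau(m^\circ)=\log a_1$ and $\ell(m^\circ)=a_1^{1/\eta}$.*

**Proof.** The first two identities are immediate. By (2), the integral of $B^\circ$ over the square $[0,1]^2+t(\gamma_1,\gamma_2)$ equals $e^{-t/\eta}m_5^\circ$. Taking the right derivative at $t=0$ gives $\gamma_1m_6^\circ+\gamma_2m_7^\circ=m_5^\circ/\eta$, which proves the third. ∎

**Proof of Theorem 1.** Since $B$ is continuous and $B(0,0)>0$, we have $m_F\in O$, and Lemma 1 applies. Put $\tau=\tau(m_F)=\log\{\mathbb P(X>u_1)/p\}>0$, so that $x^*=\gamma_1\tau$. By Assumption 1,
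$$\mathbb P(Y>u_2e^{y^*})=p\eta_p<e^{-\tau}\mathbb P(Y>u_2)=\mathbb P(Y>u_2e^{\gamma_2\tau}).$$
Hence $w_F:=y^*-\gamma_2\tau$ is positive, and (2) gives $B(0,w_F)=e^{\tau/\eta}B(z^*)=\ell(m_F)$.

Taking expectations in (4), we obtain
$$\bar S(m,w,F)=-\Phi(m_F)+D_{\Phi-(1-e^{-w})\ell}(m_F,m)+\int_0^we^{-y}\{\ell(m_F)-B(0,y)\}\,dy .$$
The function $\Phi-(1-e^{-w})\ell$ is a convex combination of $\Phi$ and $\Phi-\ell$, so it is strictly convex. The second term is therefore nonnegative and vanishes only at $m=m_F$. The integrand in the third term is negative for $y<w_F$ and positive for $y>w_F$. Thus $(m_F,w_F)$ is the unique minimizer, and $\psi(m_F,w_F)=u_2e^{y^*}$.

Along mixtures, $m_F$ is linear in the weights. The point $w_F$ is the zero of the strictly increasing function $\ell(m_F)-B(0,\cdot)$, which depends continuously on the weights. So $\Gamma$ is continuous. ∎

### 4.2 The upper bound

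Let $Z=[-2,2]^2$. Consider a score $T$ whose report ranges over a compact box and whose last two coordinates form a point $z\in Z$. We call $T$ a *locator with bias $\beta$* if, for every law in the class, its mean is $C^2$ with Hessian $\succeq I$ and its minimizer satisfies $|z-z^*|\le\beta$.

**Lemma 2.** *There are constants $C_0\ge1$ and $\omega_0>0$ with the following properties.*

*(a) Under Assumption 2, for each $0<\omega\le\omega_0$ there is a locator $T_\omega$ on $Z$ with bias $C_0\omega$ and size at most $C_0/\omega$.*

*(b) On $\mathcal F_\varepsilon$ with $\varepsilon\le\omega_0$, there is a locator of dimension ten with bias $C_0\varepsilon$ and size at most $C_0$.*

**Proof.** (a) We use a weighted sum of two quantile scores, similar to the two components in Fissler and Hoga (2024):
$$W(x,y)=\int_0^x\{1-\mathbf A_1(s)\}\,ds+\omega\int_0^y\{1-\mathbf B(x,s)\}\,ds .$$
Its size is at most $C$. For small $\omega$, the Hessian form of its mean is at least
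$$(K^{-1}-2K\omega)\,dx^2-2K\omega\,|dx\,dy|+\omega K^{-1}dy^2\ \ge\ \frac{dx^2+\omega\,dy^2}{2K}.$$
The gradient of the mean at $z^*$ is $(O(\omega),0)$. So the minimizer $(x^\circ,y^\circ)$ satisfies $|x^\circ-x^*|\le C\omega$.

The point $y^\circ$ minimizes $\int_0^y\{1-B(x^\circ,s)\}ds$. This function has second derivative at least $1/K$, and its first derivative at $y^*$ is $O(\omega)$. Hence $|y^\circ-y^*|\le C\omega$. Take $T_\omega=2KW/\omega$.

(b) Let $m^\circ$ be computed from the functions in Assumption 3. Then $|m_F-m^\circ|\le C\varepsilon$. The first four coordinates of $m^\circ$ lie in $[1/C,C]$. The fifth coordinate of $m_F$ is at least $1/K$, because $B\ge0$ and $-\partial_yB\ge1/K$. For small $\varepsilon$, both vectors therefore lie in a fixed compact box $\mathcal M\subset O$.

From $A_1(x^*)=1$ we get $|x^*-\gamma_1\log a_1|\le C\varepsilon$. Put $w^*=y^*-\gamma_2x^*/\gamma_1$, so that $|w^*|\le L-2$. Since $B^\circ(0,w^*)=e^{x^*/(\gamma_1\eta)}B^\circ(z^*)$, Lemma 1 gives $|B(0,w^*)-\ell(m_F)|\le C\varepsilon$. Hence $B(0,w_F)=\ell(m_F)$ for some $w_F$ with $|w_F-w^*|\le C\varepsilon$. With
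$$\Psi(m,w)=\big(g_1(m)\tau(m),\ w+g_2(m)\tau(m)\big),$$
it follows that $|\Psi(m_F,w_F)-z^*|\le C\varepsilon$.

On $\mathcal M\times[-L,L]\times Z$ consider the score
$$N_0(|m|^2-2m\cdot\mathbf m)+w\{\ell(m)+\nabla\ell(m)\cdot(\mathbf m-m)\}-\int_0^w\mathbf B(0,y)\,dy+|z-\Psi(m,w)|^2 .$$
Up to a constant, its mean is
$$N_0|m-m_F|^2-wD_\ell(m_F,m)+\int_0^w\{\ell(m_F)-B(0,y)\}\,dy+|z-\Psi(m,w)|^2 .$$
The gradient vanishes at $(m_F,w_F,\Psi(m_F,w_F))$. The Hessian of the last three terms is bounded by $C$. Its block in $(w,z)$ is at least $K^{-1}dw^2+2\,dx^2+2(dy-dw)^2$, which is positive definite. For a large constant $N_0$, the whole Hessian is therefore $\succeq I/C$. A constant multiple of this score is the required locator. ∎

We now construct the scheme. Put
$$h_0=\min(\varepsilon,M^{-1/2})^{1/2}\le(\varepsilon/M)^{1/6},\qquad h_j=h_{j-1}^{5/4}.$$
Since $h_0\le M_0^{-1/4}$, a large $M_0$ ensures that $h_j\le h_{j-1}/2$ and makes
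$$\sum_{j\ge1}2^jh_{j-1}^{1/8}\tag{8}$$
as small as we wish.

If $\varepsilon\le M^{-1/2}$, let $T^{(0)}$ be the locator of Lemma 2(b). Otherwise let $T^{(0)}=T_{h_0^2}$; in this case Assumption 3 is not used. In both cases the bias is at most $C_0h_0^2\le h_0/4$ and the size is at most $C_0\sqrt M$. Denote its report by $v_0$, with last two coordinates $z_0=(x_0,y_0)$.

For $1\le j\le J$, let $T^{(j)}=T_{h_j/(4C_0)}$, with report $v_j=z_j\in Z$. For every $j\ge0$, the minimizer $v_j^\circ$ of the mean of $T^{(j)}$ then satisfies
$$|z_j^\circ-z^*|\le h_j/4.\tag{9}$$
We restrict $v=(v_0,\dots,v_J)$ to the compact convex set on which $|z_j-z_{j-1}|\le h_{j-1}$ for $1\le j\le J$.

Let $E=\{(0,0),(1,0),(0,1)\}$. For $b\in\mathbb R^E$, let $\Lambda_j[b]$ be the affine function with value $b_e$ at $z_j+h_je$. Then
$$|\Lambda_j[b](z)|\le C|b|\Big(1+\frac{|z-z_j|}{h_j}\Big),\qquad|\nabla\Lambda_j[b]|\le\frac{C|b|}{h_j}.\tag{10}$$
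Let $I_jf$ be the affine interpolant of a function $f$ at these three points. Define
$$\mathbf r_0=\big(\mathbf B(z_0+h_0e)-1\big)_{e\in E},\qquad\mathbf r_j=\big((\mathbf B-I_{j-1}\mathbf B)(z_j+h_je)\big)_{e\in E}\quad(j\ge1).$$
The restriction on $v$ keeps the coefficients in $\mathbf r_j$ bounded, so $\mathbb E_F|\mathbf r_j|\le C$. The means $r_j=\mathbb E_F\mathbf r_j$ telescope:
$$\sum_{j=0}^J\Lambda_j[r_j]=I_JB-1.\tag{11}$$

As functions of $v$, they satisfy
$$|r_0|\le C(|z_0-z^*|+h_0),\qquad\big\|\nabla^2|r_0|^2\big\|\le C,$$
$$|r_j|\le Ch_{j-1}^2,\qquad\big\|\nabla^2|r_j|^2\big\|\le Ch_{j-1}^2\qquad(j\ge1).\tag{12}$$
The first line follows from $B(z^*)=1$ and Assumption 2. For the second, put $h=h_{j-1}$, $z=z_{j-1}$ and $z'=z_j+h_je$, so that $|z'-z|\le2h$. A coordinate of $r_j$ equals
$$B(z')-B(z)-(z'-z)\cdot\nabla_hB(z),$$
where $\nabla_hB$ is the vector of forward difference quotients with step $h$. We have $\nabla_hB=\nabla B+O(h)$. The first derivatives of $\nabla_hB$ are $O(1)$ and its second derivatives are $O(1/h)$. So this coordinate is $O(h^2)$, its gradient is $O(h)$ and its Hessian is $O(1)$. This gives (12).

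The full report is $a=(v,\hat x,b_0,\dots,b_J)$, where $\hat x\in[-2,2]$, $|b_0|\le C_2$ and $|b_j|\le C_2h_{j-1}^2$ for $j\ge1$. The constant $C_2$ is chosen so that $b_j=r_j$ is always allowed. The dimension is at most $(10+2J)+1+3(J+1)=14+5J$.

Let $\mu_0\ge1$ be a large constant and $\mu_j=2^{-j}h_j$ for $j\ge1$. The score is
$$S(a)=\sum_{j=0}^J\mu_jT^{(j)}(v_j)+\int_0^{\hat x}\{1-\mathbf A_1(s)\}\,ds+\sum_{j=0}^J2^j\big(|b_j|^2-2b_j\cdot\mathbf r_j\big).$$
By Lemma 2 and (8), its size is at most $C\sqrt M$, for every $J$.

Put $\hat\Lambda=\sum_j\Lambda_j[b_j]$. Let $\hat y$ be the smallest minimizer of $|\hat\Lambda(\hat x,\cdot)|$ on $[y_0-h_0,y_0+h_0]$, and set $\psi(a)=u_2e^{\hat y}$.

**Lemma 3.** *The mean of $S$ has a unique minimizer, which is continuous along mixtures. If $\varrho=\{\bar S(a,F)-\min\bar S(\cdot,F)\}^{1/2}$, then for all $j$*
$$|z_j-z^*|\le\frac{h_j}2+\frac{2\varrho}{\sqrt{\mu_j}},\qquad|b_j-r_j|\le2^{-j/2}\varrho,\qquad|\hat x-x^*|\le C\varrho.\tag{13}$$

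**Proof.** Completing the squares gives
$$\bar S(a,F)=U(v)+\int_0^{\hat x}(1-A_1)+\sum_j2^j|b_j-r_j|^2,\qquad U=\sum_j\mu_j\bar T^{(j)}-\sum_j2^j|r_j|^2 .$$
For $j\ge1$, the term $2^j|r_j|^2$ depends only on $z_{j-1}$ and $z_j$. By (12) and (8), its Hessian has norm at most
$$C2^jh_{j-1}^2=C4^jh_{j-1}^{3/4}\mu_j\le\mu_j/4\le\mu_{j-1}/4 .$$
The Hessian of $|r_0|^2$ has norm at most $\mu_0/4$ if $\mu_0$ is large. Hence the Hessian form of $U$ is at least $\frac12\sum_j\mu_j|dv_j|^2$. So $U$ has a unique minimizer $\tilde v$, and
$$\varrho^2\ge\frac14\sum_j\mu_j|v_j-\tilde v_j|^2+\frac{(\hat x-x^*)^2}{2K}+\sum_j2^j|b_j-r_j|^2 .\tag{14}$$
In particular $\bar S$ has a unique minimizer. It is continuous along mixtures, because the report set is compact and $\bar S$ is jointly continuous in the report and the weights.

By (14), it remains to show that $|\tilde z_j-z^*|\le h_j/2$. We use induction on $j$. Replace $\tilde v_j,\dots,\tilde v_J$ by $v_j^\circ,\dots,v_J^\circ$. The new point is feasible, by (9) and, when $j\ge1$, the induction hypothesis. Optimality of $\tilde v$ gives
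$$\frac{\mu_j}2|\tilde z_j-z_j^\circ|^2\le\sum_{i\ge j}\mu_i\{\bar T^{(i)}(\tilde v_i)-\bar T^{(i)}(v_i^\circ)\}\le\sum_{i\ge j}2^i|r_i(\tilde v)|^2 .$$
For $j=0$, the right side is at most $C(|\tilde z_0-z_0^\circ|^2+h_0^2)$. Hence $|\tilde z_0-z_0^\circ|\le h_0/4$ if $\mu_0$ is large. For $j\ge1$, it is at most $C2^jh_{j-1}^4$. Hence, by (8),
$$|\tilde z_j-z_j^\circ|^2\le C4^jh_{j-1}^{1/4}h_j^2\le h_j^2/16 .$$
In both cases (9) completes the step. ∎

**Proof of Theorem 2(i).** We show that every report satisfies
$$|\hat y-y^*|\le C_1(\varrho+h_J^2).\tag{15}$$
Let $\kappa\le1/4$ be a small constant. If $\varrho\ge\kappa h_0$, then (13) gives $|\hat y-y^*|\le h_0+|z_0-z^*|\le C\varrho$.

Now let $\varrho<\kappa h_0$. Then $|z_0-z^*|\le h_0$, so $y^*$ lies in the interval that defines $\hat y$. By (10), (13) and (8),
$$|\nabla\hat\Lambda-\nabla I_0B|\le C\kappa+C\sum_{j\ge1}\frac{h_{j-1}^2}{h_j}\le\frac1{2K}.$$
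Hence $|\nabla\hat\Lambda|\le C$ and $\partial_y\hat\Lambda\le-1/(2K)$. The definition of $\hat y$ then gives
$$|\hat y-y^*|\le4K|\hat\Lambda(\hat x,y^*)|\le C|\hat\Lambda(z^*)|+C\varrho .$$
By (11),
$$\hat\Lambda(z^*)=\sum_{j=0}^J\Lambda_j[b_j-r_j](z^*)+(I_JB-B)(z^*).$$

The term with $j=0$ is at most $C\varrho$ in absolute value. For $j\ge1$ we have both $|b_j-r_j|\le2^{-j/2}\varrho$ and $|b_j-r_j|\le Ch_{j-1}^2$. By (10) and (13), the $j$th term is at most
$$C|b_j-r_j|\Big(1+\frac{\varrho}{h_j\sqrt{\mu_j}}\Big)\le C\big(2^{-j/2}+2^{j/2}h_{j-1}^{1/8}\big)\varrho .$$
By (8), these bounds sum to at most $C\varrho$.

The last term is at most $C(h_J+D)^2$, where $D=|z_J-z^*|$. Since $|z_J-z_j|\le2h_j$ for all $j$, we have $D\le3h_0$. If $D\le3h_J$, the term is at most $Ch_J^2$. Otherwise $3h_j<D\le3h_{j-1}$ for some $1\le j\le J$. Then $|z_j-z^*|>h_j$, so (13) and (8) give
$$4\varrho\ge h_j\sqrt{\mu_j}=2^{-j/2}h_{j-1}^{15/8}\ge h_{j-1}^2\ge D^2/9 .$$
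This proves (15).

Multiply $S$ by $2C_1^2$. For large $M_0$, the resulting scheme has size at most $C\sqrt M\le M$. Its accuracy is $\sqrt2C_1h_J^2\le h_J\le(\varepsilon/M)^{(5/4)^J/6}$. ∎

### 4.3 The lower bound

Fix a scheme of dimension $d$, size at most $M$ and accuracy $\delta$. We shall show that, if $\delta$ is too small, its minimal expected score is curved in $d+1$ independent directions. The directions are chosen one at a time, on rapidly decreasing scales.

Let $\gamma=\gamma_+$. Let $F_0$ have $Q=Q_0$ as in (7), and Pareto margins of index $\gamma$ with $\mathbb P(X>u_1)=p$ and $\mathbb P(Y>u_2)=p_2$. We work in the coordinates $(\log(X/u_1),\log(Y/u_2))$. For $p\le p_0$, the median of the second coordinate is below $-L$, and on $[-L,L]^2$
$$A_1(x)=e^{-x/\gamma},\qquad A_2(y)=e^{-y/\gamma},\qquad B(x,y)=e^{-(\alpha x+y)/\gamma}.$$
So $F_0$ satisfies Assumption 2 with $K/2$ in place of $K$, and Assumption 3 with zero error. Its density on $[-L,L]^2$ is at least $p^2/C$. Moreover $F_0$ dominates $\alpha$ times the product of its margins, since $Q_0$ has density at least $\alpha$ off the diagonal.

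Fix a smooth function $\phi$ with support in $(-2,2)$ and $\phi=1$ on $[-1,1]$. We use two kinds of signed measure.

* $\nu_0$ is the product of $-p\,\phi'(x)\,dx$ and the law of the second coordinate given that it is below its median.
* For a smooth $f$ with support in $(-1,1)$, $\nu_f$ has density $p^2f'(x)\phi'(y)$.

Both have total mass zero, compact support and zero second margin. They satisfy $|\nu_0|\le CF_0$ and $|\nu_f|\le C\|f\|_{C^2}F_0$.

Given such functions $f_1,\dots,f_k$ with $\|f_j\|_{C^2}\le2^{-j}$, put
$$F_{t,\theta}=F_0+\kappa\varepsilon\Big(t\nu_0+\sum_{j\le k}\theta_j\nu_{f_j}\Big),\qquad(t,\theta)\in[-2,2]^{1+k}.$$
On $[-L,L]^2$, this adds $\kappa\varepsilon t\phi(x)$ to $A_1$, adds $\kappa\varepsilon\sum_j\theta_jf_j(x)\phi(y)$ to $B$, and leaves $A_2$ unchanged. For a small constant $\kappa>0$, all these laws belong to $\mathcal F_\varepsilon$, and
$$x^*=x(t):=-\gamma\log(1-\kappa\varepsilon t),\qquad y^*=-\alpha x(t)-\gamma\log\Big(1-\kappa\varepsilon\sum_j\theta_je_j(t)\Big).\tag{16}$$
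Here $e_j(t)=f_j(x(t))$ and $|x(t)|\le1/4$. As the perturbations have compact support, all these laws satisfy (1) with the same $\eta$ and $c$.

Define
$$G(t,\theta)=-\frac1{2M}\min_a\bar S(a,F_{t,\theta}).$$
In this subsection the scales are $h_1=\varepsilon/M$ and $h_{k+1}=h_k^{23}$. Note that
$$(k+1)h_{k+1}\le2^kh_{k+1}\le h_1\le1/M_0.\tag{17}$$

**Lemma 4.** *The function $G$ is convex, and it is $1$-Lipschitz in the maximum norm on $[-1,1]^{1+k}$. If $\Delta=G(t,\theta)+G(t,\theta')-2G(t,(\theta+\theta')/2)$, then*
$$h_1\Big|\sum_j(\theta_j-\theta_j')e_j(t)\Big|\le\sqrt\Delta+\delta.\tag{18}$$

**Proof.** The function $G$ is a supremum of affine functions, and $|G|\le1/2$ on $[-2,2]^{1+k}$. This gives the first two claims.

Let $a$ be the optimal report at the midpoint. Its excess scores under $F_{t,\theta}$ and $F_{t,\theta'}$ add up to $2M\Delta$. By (5), the two values of $y^*$ therefore differ by at most $2\sqrt{M\Delta}+2\delta$. By (16), they differ by at least $\frac12\gamma\kappa\varepsilon\,|\sum_j(\theta_j-\theta_j')e_j(t)|$. Finally, $h_1\le\gamma\kappa\varepsilon/(4\sqrt M)$ for large $M_0$. ∎

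Let $\Theta_k=\prod_{j\le k}[-h_j,h_j]$. We say that *stage $k$ is reached* if there are $f_1,\dots,f_k$ as above, a point $t_k\in[0,h_1+\dots+h_k]$ and a vector $\xi_k\in\mathbb R^k$ such that
$$\min_{\theta\in\partial\Theta_k}\{G(t_k,\theta)-\xi_k\cdot\theta\}\ \ge\ \min_{\theta\in\Theta_k}\{G(t_k,\theta)-\xi_k\cdot\theta\}+6h_{k+1}.\tag{19}$$
Stage $0$ is reached with $t_0=0$, since $\partial\Theta_0$ is empty.

**Lemma 5.** *If stage $k$ is reached and $\delta\le h_{k+1}^{11}$, then stage $k+1$ is reached.*

**Proof.** Write $h=h_{k+1}$, $\sigma=h^{11}$ and $e=(e_1,\dots,e_k)$.

*Step 1: a new direction.* Let $s_i=t_k+ih/(k+1)$ for $0\le i\le k$. The $k+1$ vectors $e(s_i)\in\mathbb R^k$ are linearly dependent. Choose numbers $\beta_i$ and an index $i_0$ with
$$\sum_i\beta_ie(s_i)=0,\qquad\max_i|\beta_i|=\beta_{i_0}=1.$$
The points $x(s_i)$ are at least $\gamma\kappa\varepsilon h/(k+1)\ge h^3$ apart. Define
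$$f_{k+1}(x)=h^7\phi\big(2\{x-x(s_{i_0})\}/h^3\big).$$
By (17), $\|f_{k+1}\|_{C^2}\le Ch\le2^{-k-1}$. Moreover,
$$\sum_i\beta_ie_{k+1}(s_i)=h^7.\tag{20}$$

Write $y$ for the new coordinate $\theta_{k+1}$, and put
$$H(t,\xi,y)=\min_{\theta\in\Theta_k}\{G(t,\theta,y)-\xi\cdot\theta\},\qquad\Xi=\xi_k+[0,h^2]^k .$$
The function $H$ is convex and $1$-Lipschitz in $(t,y)\in[-1,1]^2$. It is concave and Lipschitz in $\xi$. We claim that
$$H(t,\xi,h)+H(t,\xi,-h)-2H(t,\xi,0)>\sigma^2\tag{21}$$
for some $t\in[t_k,t_k+h]$ and $\xi\in\Xi$. In Steps 2 and 3 we assume the contrary. Let $D(t,\xi)=H(t,\xi,h)-H(t,\xi,-h)$.

*Step 2: $D$ hardly depends on $t$.* Fix $\xi\in\Xi$ and omit it from the notation. For $t\in[t_k,t_k+h]$, let $(\lambda(t),\zeta(t))$ be a subgradient of $H$ at $(t,0)$. The two numbers $H(t,\pm h)-H(t,0)\mp h\zeta(t)$ are nonnegative and have sum at most $\sigma^2$. Hence $|D(t)-2h\zeta(t)|\le\sigma^2$. For $t,t'$ in the interval,
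$$\begin{aligned}H(t,0)\pm h\zeta(t)+\sigma^2&\ge H(t,\pm h)\ge H(t',0)+\lambda(t')(t-t')\pm h\zeta(t')\\&\ge H(t,0)-\{\lambda(t')-\lambda(t)\}(t'-t)\pm h\zeta(t').\end{aligned}$$
Therefore
$$h|\zeta(t')-\zeta(t)|\le\sigma^2+\{\lambda(t')-\lambda(t)\}(t'-t).$$
Sum this over $n=\lceil1/\sigma\rceil$ equal steps from $t_k$ to $t$. The last terms telescope and $|\lambda|\le1$, so $h|\zeta(t)-\zeta(t_k)|\le n\sigma^2+2/n\le4\sigma$. It follows that
$$|D(t,\xi)-D(t_k,\xi)|\le10\sigma\qquad(t\in[t_k,t_k+h],\ \xi\in\Xi).\tag{22}$$

*Step 3: a contradiction.* Fix $t$. Let $\theta_\pm$ attain the minimum in $H(t,\xi,\pm h)$. Then $-\theta_\pm$ is a supergradient of $H(t,\cdot,\pm h)$ at $\xi$. Hence $\theta_+-\theta_-=-\nabla_\xi D(t,\xi)$ for almost every $\xi$.

The second difference $\Delta$ of $G$ at the two points $(t,\theta_\pm,\pm h)$ is at most the left side of (21), and so at most $\sigma^2$. By (18), for almost every $\xi\in\Xi$,
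$$|2he_{k+1}(t)-\nabla_\xi D(t,\xi)\cdot e(t)|\le2\sigma/h_1\le2\sigma/h^2 .$$
Let $\bar D(t)\in\mathbb R^k$ be the average of $\nabla_\xi D(t,\xi)$ over $\Xi$. Integrating in each coordinate and using (22), we find that $\bar D(t)-\bar D(t_k)$ has maximum norm at most $20\sigma/h^2$. Since $\sum_j|e_j|\le1$, averaging the last display gives
$$|2he_{k+1}(t)-\bar D(t_k)\cdot e(t)|\le22\sigma/h^2=22h^9 .$$
Take $t=s_i$ and form the linear combination with coefficients $\beta_i$. By (20), we get $2h^8\le22(k+1)h^9$. This contradicts (17), so (21) holds.

*Step 4: the next stage.* Take $(t,\xi)$ satisfying (21). Put $t_{k+1}=t$ and $\xi_{k+1}=(\xi,\,D(t,\xi)/(2h))$. The last coordinate of $\xi_{k+1}$ lies in $[-1,1]$. Consider the function $G(t,\theta,y)-\xi_{k+1}\cdot(\theta,y)$ on $\Theta_{k+1}$. Its minimum is at most $H(t,\xi,0)$.

On the faces $y=\pm h$, it is at least
$$\tfrac12\{H(t,\xi,h)+H(t,\xi,-h)\}\ge H(t,\xi,0)+\sigma^2/2 .$$
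It differs from the function in (19) by at most $3h$ everywhere, and by at most $2h$ when $y=0$. On the remaining faces it is therefore at least $H(t,\xi,0)+h$. Both $h$ and $\sigma^2/2$ exceed $6h^{23}=6h_{k+2}$, so stage $k+1$ is reached. ∎

**Proof of Theorem 2(ii).** Suppose that $\delta\le(\varepsilon/M)^{11\cdot23^d}=h_{d+1}^{11}$. By Lemma 5, stage $k=d+1$ is reached. By (19), the minimizers of $G(t_k,\theta)-\xi_k\cdot\theta$ over $\Theta_k$ form a nonempty compact convex set in the interior of $\Theta_k$. Let $\theta^\circ$ be an extreme point of this set.

The map $\theta\mapsto\Gamma(F_{t_k,\theta})\in\mathbb R^d$ is continuous on a small sphere around $\theta^\circ$ in $\mathbb R^{d+1}$. By the Borsuk–Ulam theorem, it takes the same value $a$ at two antipodal points $\theta^\circ\pm w$. Hence
$$G(t_k,\theta^\circ)\ge-\frac{\bar S(a,F_{t_k,\theta^\circ})}{2M}=\frac{G(t_k,\theta^\circ+w)+G(t_k,\theta^\circ-w)}2 .$$
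So both $\theta^\circ+w$ and $\theta^\circ-w$ are minimizers. This contradicts the choice of $\theta^\circ$ and proves (ii).

For (6), note that $R\ge1$. Part (ii) gives $R<11\cdot23^{d^*}$, which implies the lower bound. Part (i) with $J=\lceil\log(6R)/\log(5/4)\rceil$ gives the upper bound. ∎

It remains to verify the extensions of Section 2.5.

* For $\varepsilon=1$, the construction in Section 4.2 does not use Assumption 3. The lower bound passes to any larger class.
* If $\Gamma$ is identifiable, put $a=\Gamma(F_{t_k,\theta^\circ})$. The affine map $\theta\mapsto\mathbb E_{F_{t_k,\theta}}V(a;X,Y)$ from $\mathbb R^{d+1}$ to $\mathbb R^d$ vanishes at $\theta^\circ$, and hence on a line through $\theta^\circ$. This supplies the points $\theta^\circ\pm w$.
* For $r$ derivatives, use $C^r$ norms and replace $h^7$ by $h^{3r+1}$ in Step 1. Take $\sigma=h^{3r+5}$ and $h_{k+1}=h_k^{6r+11}$. The rest of the proof is unchanged.
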